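# Dvoretzky–Kiefer–Wolfowitz–Massart Inequalities for the Sequential Empirical Process of Independence on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ independent copies of a real random variable and an event that are independent of each other. We prove that the supremum over half-lines of the normalized empirical process of independence reaches $t$ with probability at most $\exp\{-2t^2n/(n+1)\}$, for all $n$ and $t>0$, even conditionally on the events. This proves the Greene–Wellner conjectures on two-sample and finite-population Kolmogorov–Smirnov statistics, and gives Serfling's inequality with the usual sampling fraction. For the sequential process the same bound holds with a factor $e$. The best possible factor tends to 2 as the numbers of occurrences and non-occurrences of the event both grow.

*Keywords:* sequential empirical process, test of independence, two-sample Kolmogorov–Smirnov statistic, sampling without replacement.

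## 1. Introduction and preliminaries

Let $(X_k,A_k)$, $k\ge1$, be independent copies of a pair formed by a real random variable and an event of probability in $(0,1)$. Throughout we assume the hypothesis $\mathcal H$ that $X_k$ and $A_k$ are independent. Put $\delta_k=I(A_k)$, $p_k=k^{-1}\sum_{l\le k}\delta_l$, $v_k=kp_k(1-p_k)$ and

$$T_k(x)=\sum_{l=1}^k(\delta_l-p_k)I(X_l\le x),\qquad \Delta_n(s;x)=v_n^{-1/2}\,T_{[ns]}(x),\quad 0\le s\le1, \tag{1}$$

with $T_0=0$, and $\Delta_n=0$ if $v_n=0$. This is the sequential empirical process of independence of Abdushukurov and Kakadjanova [1, 2], indexed by half-lines. They showed that it converges weakly to the Kiefer–Müller field. A test of $\mathcal H$ based on that theorem has only an asymptotic level. Our aim is to obtain the tail of the limit as an inequality for every sample size.

Let $P_\delta$ denote probability given the indicators $\delta_k$. Suppose that $m$ of the first $n$ indicators equal 1 and $r=n-m$ equal 0. If $F^{(1)}$ and $F^{(0)}$ are the empirical distribution functions of the two groups, then

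$$\Delta_n(1;x)=\sqrt{mr/n}\,\big(F^{(1)}(x)-F^{(0)}(x)\big). \tag{2}$$

For one sample, the inequality of Dvoretzky, Kiefer and Wolfowitz [3] was given its sharp constant by Massart [4]. Reeve [5] proved the one-sided bound $e^{-2t^2}$ for all $t>0$.

For two samples of equal size, the exact formula of Gnedenko and Korolyuk [6] is available. Wei and Dudley [7] used it to show that the two-sided bound $2e^{-2t^2}$ holds exactly when $m=r\ge458$; their results for $m\ne r$ are numerical. Greene and Wellner [8] showed that the one-sided bound $e^{-2t^2}$ fails for every $m=r$. They conjectured that

$$P_\delta\Big(\sup_x\Delta_n(1;x)>t\Big)\le\exp\Big\{-2t^2\,\frac{n-1}{n}\Big\}\quad\text{for all } m,r\ge1,\ t>0, \tag{3}$$

and proved this for $m=r$. In that case Dümbgen improved $(n-1)/n$ to $n/(n+1)$, see [8, Theorem 3]. The finite-population form of (3) contains a question raised by Serfling [9] in 1974, which [8] records as open even for the hypergeometric law. Combining two one-sample inequalities, as in [10], loses the sharp constant. We know of no earlier proof of (3) for unequal sizes.

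In Section 2 we prove (3) for all $m,r,t$, with Dümbgen's exponent. In Section 3 we extend the bound to the supremum over both $s$ and $x$, and find the asymptotically best constant. The use of reverse martingales follows Serfling [9] and Reeve [5]. The main new ingredients are the two supermartingales of Lemmas 2.2 and 2.3.

By the quantile transformation we may assume, for all upper bounds, that the $X_k$ are uniform on $(0,1)$. Write $M_k=\sup_xT_k(x)$. Replacing $X_k$ by $1-X_k$ exchanges upper and lower deviations, and so does replacing $\delta_k$ by $1-\delta_k$. We may therefore assume $1\le m\le r$. We use the notation

$$p=\frac mn,\quad q=1-p,\quad \mu=q-p,\quad v=v_n=qm=pr,\quad C=(n+1)pq=v+pq .$$

For a level $0<b\le v$ put $\alpha=b/q$, $\beta=b/p$ and $d=b/v$.

Let $i$ and $j$ count the observations of the two groups in $(0,x]$. As $x$ decreases, $(i,j)$ follows a uniformly distributed lattice path from $(m,r)$ to $(0,0)$. It moves to $(i-1,j)$ with probability $i/(i+j)$ and to $(i,j-1)$ otherwise. Moreover $T_n(x)=S(i,j):=qi-pj$.

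**Lemma 1.1.** *Let $H\ge0$ be a function on the lattice with $H\ge1$ where $S\ge b$. Suppose that*

$$iH(i-1,j)+jH(i,j-1)\le(i+j)H(i,j)\quad\text{whenever } i\ge\alpha,\ S(i,j)<b. \tag{4}$$

*Then $P_\delta(M_n\ge b)\le H(m,r)$.*

*Proof.* The states in (4) have $i,j\ge1$. Stop the path when $S\ge b$ or $i<\alpha$. In the second case it can no longer reach the level $b$. Up to this time $H$ is a supermartingale, and optional stopping applies. □

We also use the function $L(u)=\frac12\coth\frac u2-\frac1u$, $u>0$, for which

$$\frac1{e^u-1}=\frac1u-\frac12+L(u),\qquad \frac1{1-e^{-u}}=\frac1u+\frac12+L(u). \tag{5}$$

It is positive and increasing, and $L(u)/u$ decreases from $1/12$.

## 2. Exponential inequality for a fixed sample size

**Theorem 2.1.** *Under $\mathcal H$, for every $n$, every sequence of indicators and every $t>0$,*

$$P_\delta\Big(\sup_x\Delta_n(1;x)\ge t\Big)\le\exp\Big\{-2t^2\,\frac n{n+1}\Big\}. \tag{6}$$

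*The same holds for $-\Delta_n$. The number $n+1$ cannot be replaced by $n+c$ with a constant $c<1$.*

Since $M_n\le v$, inequality (6) amounts to

$$P_\delta(M_n\ge b)\le e^{-2b^2/C},\qquad 0<b\le v. \tag{7}$$

We prove (7) in three ranges of $b$.

**Lemma 2.1.** *Inequality (7) holds if $b\le1$.*

*Proof.* Put $\nu=q/p\ge1$, so that $\beta\le\nu+1$. Let $\lambda=0$ if $b\le q$, and $\lambda=\nu+1-\beta$ if $b>q$. We use the classical Rothe polynomials (see [11])

$$B_0=1,\qquad B_i(w)=\frac w{i!}\prod_{l=1}^{i-1}(w+i\nu+l).$$

For $i\ge1$ they satisfy $B_i(w)=B_i(w-1)+B_{i-1}(w+\nu)$, and $B_i\le0$ on $(-1,0]$.

Let $Z(i,j)$ count the paths from $(i,j)$ to the origin along which $S<b$. Put $w=j-\nu i+\beta=(b-S)/p$. We claim that

$$Z(i,j)\ge B_i(w)+\lambda B_{i-1}(w)\qquad(i\ge1,\ j\ge0,\ w>-1).$$

For $i=1$ we have $Z=\lceil w\rceil$ if $b\le q$, and $Z=j+1=w+\lambda$ if $b>q$. For $i\ge2$ and $w\le0$ the right side is nonpositive. For $i\ge2$ and $w>0$ we have $j\ge1$, and both sides obey the same recursion. The claim follows by induction.

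Taking $(i,j)=(m,r)$ and dividing by $\binom nm$, we get $P_\delta(M_n<b)\ge b\Psi/m$, where

$$\Psi=\Pi(\beta)+\frac{\lambda m}{n-1}\prod_{l=1}^{m-2}\Big(1+\frac{\beta-\nu}{r+l}\Big),\qquad \Pi(\beta)=\prod_{l=1}^{m-1}\Big(1+\frac\beta{r+l}\Big).$$

For $y=2b^2/C\le2$ we have $e^{-y}\ge\big(\frac{4-y}{4+y}\big)^2$. It is therefore enough to prove

$$\Psi\ge\Phi(b):=\frac{2mbC}{(C+b^2/2)^2}. \tag{8}$$

Note that $\Phi(b)\le\Phi_1(b):=2mb/(C+b^2)$.

*Case $p\le b\le q$.* The function $\Pi$ is convex, $\Pi(0)=1$ and $\Pi(1)=n/(r+1)$. With $V=v+p=C+p^2$ this gives $\Pi(\beta)\ge1+b(m-1)/V$. The last expression is at least $\Phi_1(b)$, because

$$(V+b(m-1))(C+b^2)-2mbV=V(q-b)(m-b+p)+b(m-1)(b^2-p^2)\ge0 .$$

*Case $b<p$.* Here $\beta<1$ and $C\ge(2m+1)b^2$, so

$$\frac{d}{d\beta}\log\frac{\Pi(\beta)}{\Phi_1(p\beta)}=\sum_{l=1}^{m-1}\frac1{r+l+\beta}-\frac1\beta\,\frac{C-b^2}{C+b^2}\le\frac{m-1}{m+1}-\frac m{m+1}<0 .$$

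Thus (8) follows from the case $b=p$.

*Case $q<b\le1$.* Now $m\ge2$ and $C\ge q(2+p)\ge5/4$. Write $b=q+p\theta$, so that $\beta=\nu+\theta$ and $\lambda=1-\theta$. Put

$$\Pi_0=\frac{2v-\mu}{v+p},\qquad z=\frac{\Pi(\nu+1)}{\Pi(\nu)}-1=\frac{p(m-1)}{v+1}.$$

The first case gives $\Pi(\nu)\ge\Pi_0\ge\Phi(q)$. By log-concavity of $\Pi$,

$$\Pi(\beta)\ge\Pi_0(1+z)^\theta\ge\Pi_0\big(1+\theta z-\tfrac12\theta(1-\theta)z^2\big).$$

The second product in $\Psi$ is at least $\big(\frac{n-1}{r+1}\big)^\theta\ge\theta\,\frac{n-1}{r+1}$, since $1\le\frac{n-1}{r+1}\le2$. Hence

$$\Psi\ge\Pi_0(1+\theta z)+\theta(1-\theta)\Omega,\qquad \Omega=\frac{pm}{v+p}-\frac{\Pi_0z^2}2 . \tag{9}$$

We show that the right side of (9) minus $\Phi(q+p\theta)$ is concave in $\theta$. First,

$$\Omega\ge\frac{pm}{v+p}\Big[1-\Big(\frac{v-q}{v+1}\Big)^2\Big]\ge\frac{3pm(v+p/2)}{(v+p)(v+1)^2}\ge\frac{6p^2mC}{(C+\frac14)(C+\frac34)^2}.$$

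The last step uses $\frac{v+p/2}{v+p}=1-\frac1{2r+2}\ge\frac C{C+1/4}$ and

$$2p(v+1)^2=(1-\mu)\big(C+\tfrac34+\tfrac{\mu^2}4\big)^2\le\big(C+\tfrac34\big)^2 .$$

Next, $-\Phi''(b)=12mCb\,(C-b^2/2)/(C+b^2/2)^4$, and

$$\frac{(C+b^2/2)^4}{C-b^2/2}\ge C^3+\tfrac52b^2C^2+\tfrac{11}4b^4C\ge b\big(C+\tfrac14\big)\big(C+\tfrac34\big)^2 .$$

To check the last inequality, divide the difference by $C$. The result is at least

$$(1-b)C^2+(2.5b^2-1.75b)C+2.75b^4-1.05b .$$

This increases in $C\ge5/4$. At $C=5/4$, using $b^4\ge b^2/2-1/16$, it is at least $1.39-4.8b+4.5b^2>0$. So $-p^2\Phi''\le2\Omega$, which is the required concavity.

The endpoint $\theta=0$ was checked above. At $\theta=1$ we need $\Pi_0(1+z)\ge\Phi(1)$, that is,

$$\Big(v+\frac12-pq-\frac{q\mu}{2m}\Big)\Big(v+1+pq+\frac1{4C}\Big)\ge(v+p)(v+1).$$

Without the term $q\mu/(2m)$, the left side is at least $(v+\frac12)(v+1)-\frac3{16}+\frac14$. That term subtracts at most $\mu(v+1)/2$. Since $p=(1-\mu)/2$, the inequality holds. □

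For $m=r$ and $2b$ an integer, the reflection principle expresses the crossing probability as a ratio of binomial coefficients. The next lemma uses that ratio with non-integer shifts and corrects it by a concave factor.

**Lemma 2.2.** *Inequality (7) holds if $b\ge1$ and $\mu b\le1/2$.*

*Proof.* Here $\mu\le1/2$ and $p\ge1/4$. For real $x,y\ge0$ let

$$g(x,y)=\frac{\Gamma(x+y+1)}{\Gamma(x+1)\Gamma(y+1)}\,p^xq^y,\qquad h(i,j)=\frac{g(i-\alpha,j+\beta)}{g(i,j)}\quad(i\ge\alpha).$$

Put $\varphi(R)=\big(\frac pq+\frac{\mu R}{pq}\big)^{1/2}$ for $R\ge0$, and continue $\varphi$ to $R<0$ by its tangent at 0. Then $\varphi$ is concave and nondecreasing. It is nonnegative for $R\ge-1/\beta$, because $\mu\le2pb$. Define

$$H(i,j)=h(i,j)\,\varphi\Big(\frac{i-\alpha}{i-\alpha+j+\beta}\Big)\quad(i\ge\alpha),\qquad H(i,j)=0\quad(i<\alpha).$$

*Step 1: condition (4).* With $x=i-\alpha$ and $y=j+\beta$, the left side of (4) divided by $i+j$ is at most

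$$h(i,j)\Big[\frac x{x+y}\,\varphi\Big(\frac{x-1}{x+y-1}\Big)+\frac y{x+y}\,\varphi\Big(\frac x{x+y-1}\Big)\Big].$$

There is equality if $x\ge1$. If $x<1$, then $H(i-1,j)=0$ and the first term in brackets is nonnegative. The weighted mean of the two arguments of $\varphi$ is $x/(x+y)$, so (4) follows from concavity.

*Step 2: the boundary.* Write $E_c=1/(e^{cu}-1)$. Malmsten's formula for $\log\Gamma$ and Frullani's integral give

$$\log\big(c^x\Gamma(x+1)\big)=\int_0^\infty\big[xe^{-u}-(1-e^{-cxu})E_c\big]\frac{du}u .$$

Using this with $c=q,\ p,\ pq$, we obtain

$$\log h=\int_0^\infty\Big[e^{-pju}(1-e^{-bu})E_p-e^{-qiu}(e^{bu}-1)E_q-e^{-pq(i+j)u}(1-e^{-\mu bu})E_{pq}\Big]\frac{du}u . \tag{10}$$

For fixed $i\ge\alpha$, both factors of $H$ are nonincreasing in the real variable $j\ge0$. For $h$ this holds because the digamma function is increasing and concave and $0\le\beta-\alpha\le\beta$. So it suffices to prove $H\ge1$ on the line $qi=pj+b$.

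On that line $\varphi^2=(pj+pb)/(pj+qb)$, and therefore

$$\log H=\int_0^\infty e^{-pju}\Big[(1-e^{-bu})(E_p-E_q)-(e^{-pbu}-e^{-qbu})\big(E_{pq}+\tfrac12\big)\Big]\frac{du}u .$$

With $u=2w$ the bracket equals

$$e^{-bw}\Big[\frac{\sinh bw\,\sinh\mu w}{\sinh w}\,(\coth pw+\coth qw)-\sinh\mu bw\,\coth pqw\Big].$$

Since $\sinh\mu w/\sinh w$ is nonincreasing and $b\ge1$, the fraction is at least $\sinh\mu bw$. Also $\coth pw+\coth qw\ge\coth pqw$, because $1/p+1/q=1/(pq)$ and $L$ is positive and increasing. Hence $H\ge1$.

*Step 3: the initial value.* At $(m,r)$ we have $\varphi^2=(1-\mu d)/(1+\mu d)$. By (5), $E_p-E_q\le\mu/(pqu)$ and $E_{pq}\ge1/(pqu)-1/2$. So (10) yields

$$-\log H(m,r)\ge I_1+I_2-\tfrac12\log(1-\mu d), \tag{11}$$

where

$$I_1=\int_0^\infty e^{-vu}(e^{bu}+e^{-bu}-2)E_q\frac{du}u,\qquad I_2=\int_0^\infty e^{-vu}\,\frac{1-e^{-\mu bu}-\mu(1-e^{-bu})}{pq\,u^2}\,du .$$

For $\alpha\ge1$ we have

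$$\Big(\frac{\sinh\alpha w}{\alpha w}\Big)^2\ge\frac{\sinh w}w\Big(1+\frac{(2\alpha^2-1)w^2}6\Big).$$

Indeed, the coefficients of $w^{2k}/(2k+1)!$ on the two sides are $(2\alpha)^{2k}/(k+1)$ and $1+(2\alpha^2-1)k(2k+1)/3$. They agree for $k=0,1$. For $k\ge2$ the first is larger, since $\alpha^{2k}\ge2\alpha^2-1\ge1$. Substituting $qu=2w$ in $I_1$ and using $m+\frac12\le(\alpha+\frac12)/d$, we get

$$I_1\ge\frac{\alpha^2}{m+\frac12}+\frac{\kappa d^3}6,\qquad \kappa=\frac{4\alpha^2(2\alpha^2-1)}{(2\alpha+1)^3}\ge\frac{5\alpha}8-\frac12 .$$

The bound on $\kappa$ is equivalent to $\alpha(24\alpha^3-28\alpha^2-14\alpha+19)+4\ge0$. The cubic here is positive and increasing for $\alpha\ge1$.

Put $\tau=\mu b$. Differentiating $I_2$ twice in $b$ and then applying Jensen's inequality gives

$$I_2=m\mu d^2\int_0^1\frac{2(1-z)\,dz}{(1+zd)(1+\mu zd)}\ge\frac{m\mu d^2}{(1+d/3)(1+\mu d/3)}\ge m\mu d^2\Big(1-\frac{2qd}{3+d}\Big).$$

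As $d\le1$, it follows that $I_2\ge m\mu d^2-\frac23\tau d^2+\frac16\tau d^3$. Furthermore,

$$\frac{\alpha^2}{m+\frac12}+m\mu d^2-\frac{2b^2}C=d^2\Big(-\frac{\mu^2}2+\frac1{4m+2}-\frac{2pq}{n+1}\Big)\ge-\frac{\mu^2d^2}2 .$$

We also have $-\log(1-y)-y^2\ge y(1-y/2+y^2/3)\ge4y/5$ for $0\le y<1$. Inserting these estimates in (11), we find

$$-\log H(m,r)-\frac{2b^2}C\ge d\Big[\frac{2\mu}5-\frac{2\tau}3\,d+\frac{\kappa+\tau}6\,d^2\Big].$$

The quadratic in brackets has nonpositive discriminant if $\kappa\ge\tau(5b/3-1)$. This condition holds: since $\tau\le1/2$ and $b\le3\alpha/4$, we have $\tau(5b/3-1)\le5\alpha/8-1/2$. Lemma 1.1 completes the proof. □

In the remaining range we use the crossing probability of a Brownian bridge, with the variance corrected as in Bernstein's inequality.

**Lemma 2.3.** *Inequality (7) holds if $b\ge1$ and $\mu b\ge1/2$.*

*Proof.* Put $a=\frac12-\frac\mu6$, $\bar a=\frac12+\frac\mu6$ and

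$$U=aqi+\bar apj=pq(i+j)+\frac{\mu S}3,\qquad H(i,j)=\exp\Big\{-\frac{2b(b-S)}{U+pq}\Big\}.$$

Then $H(m,r)=e^{-2b^2/C}$, and $H\ge1$ where $S\ge b$. It remains to prove (4).

Let $\eta=pq/b$ and $\gamma=9\eta^2/8$. From $1/b\le\min(1,2\mu)$ and $pq^2\le4/27$ we get

$$\eta\le\frac3{16},\qquad \mu\eta<\frac1{10},\qquad \gamma\le\frac{p\mu}{3b}\le\frac{q\mu}{3b}. \tag{12}$$

Fix a state as in (4) and put

$$\omega=\frac{b-S}{U+pq},\quad \sigma=-\frac SU,\quad \rho=\omega-\sigma,\quad \xi_z=1+az,\quad \zeta_z=1-\bar az .$$

Then $qi=U\zeta_\sigma$ and $pj=U\xi_\sigma$. Since $(U+pq)\zeta_\omega=qi-\bar ab+pq>0$, we have $0<\omega<2$. Also $U\rho=b(1-\eta\omega)>0$. A direct calculation gives $H(i-1,j)=e^{-x}H(i,j)$ and $H(i,j-1)=e^yH(i,j)$, where

$$x=\frac{2q\rho\,\xi_\omega}{1-\eta\omega-q\mu\rho/(3b)},\qquad y=\frac{2p\rho\,\zeta_\omega}{1-\eta\omega+p\mu\rho/(3b)} .$$

The denominators are positive, being $\rho/b$ times the values of $U+pq$ at the two neighbouring states. Condition (4) becomes

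$$G(x,y):=\log\frac{e^y-1}{1-e^{-x}}\le\log\frac ij .$$

We compare $(x,y)$ with

$$x_0=\frac{2q\rho\,\xi_\omega}{1-\varepsilon},\qquad y_0=\frac{2p\rho\,\zeta_\omega}{1-\varepsilon},\qquad \varepsilon=\frac{\omega^2}6 .$$

*Step 1: $G(x_0,y_0)\le\log(i/j)$.* Put $c=\frac14+\frac{\mu^2}{12}$ and $D=\xi_\omega\zeta_\omega=1-u$, where $u=\mu\omega/3+a\bar a\omega^2$. Note that $2/9\le a\bar a\le1/4$. We have

$$1-D\Big(1+\frac{\mu\omega}3\Big)=c\,\omega^2+\frac{\mu a\bar a}3\,\omega^3, \tag{13}$$

$$B:=q^2\xi_\omega\xi_\sigma-p^2\zeta_\omega\zeta_\sigma=\mu+c(\omega+\sigma)+\frac{\mu(1+2pq)}9\,\omega\sigma .$$

As $y_0\le x_0$, formula (5) and the monotonicity of $L(z)/z$ give

$$\frac{2p\zeta_\sigma}{e^{y_0}-1}-\frac{2q\xi_\sigma}{1-e^{-x_0}}\ \ge\ J:=\frac{1-\varepsilon}D-1-\frac{\mu\sigma}3-\frac{\rho\max(B,0)}{3(1-\varepsilon)} .$$

We must show $J\ge0$. If $B\le0$, this follows from (13), since $\sigma<\omega$ and $\varepsilon\le c\,\omega^2$.

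Let $B>0$. From $\rho\omega\sigma\le\omega^3/4$ we get $\rho B\le\mu\rho+c(\omega^2-\sigma^2)+\mu\omega^3/24$. Therefore

$$(1-\varepsilon)J\ge\frac{(1-\varepsilon)^2}D+\varepsilon-1-\frac{\mu\omega}3-\frac{c\,\omega^2}3-\frac{\mu\omega^3}{72}+\frac{c\sigma^2+\mu\varepsilon\sigma}3 .$$

The last term is at least $-\mu^2\varepsilon^2/3\ge-\mu^2\omega^2/27$. Multiplying by $D\in(0,1]$ and using (13), we obtain

$$\begin{aligned}D(1-\varepsilon)J&\ge\Big(\frac{2c}3-\frac16-\frac{\mu^2}{27}\Big)\omega^2-\frac{u\,\omega^2}{12}+\frac{\omega^4}{36}+\Big(\frac2{27}-\frac1{72}\Big)\mu\omega^3\\&\ge\Big(\frac1{18}-\frac1{27}\Big)\mu^2\omega^2+\Big(\frac2{27}-\frac1{72}-\frac1{36}\Big)\mu\omega^3+\Big(\frac1{36}-\frac1{48}\Big)\omega^4\ge0 .\end{aligned}$$

*Step 2: $G(x,y)\le G(x_0,y_0)$.* We have

$$dG=\frac y{1-e^{-y}}\,d\log y-\frac x{e^x-1}\,d\log x. \tag{14}$$

Thus $G$ decreases in $x$, increases in $y$, and increases when both are multiplied by the same factor greater than 1.

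Put $\theta=\eta\omega-\varepsilon$. If $\theta\le0$, then $x\ge\lambda x_0$ and $y\le\lambda y_0$ with $\lambda=(1-\varepsilon)/(1-\eta\omega)\le1$. If $0<\theta\le\gamma\rho$, then $x\ge x_0$ and $y\le y_0$ by (12). In both cases the claim follows.

Suppose now that $\theta>\gamma\rho$, and put $w=\gamma\rho/\theta\in(0,1)$. For $0\le t\le1$ let

$$x_t=\frac{2q\rho\,\xi_\omega}{1-\varepsilon-t\theta(1+w)},\qquad y_t=\frac{2p\rho\,\zeta_\omega}{1-\varepsilon-t\theta(1-w)},\qquad z_t=\frac{x_t+y_t}2 .$$

By (12), $G(x,y)\le G(x_1,y_1)$. Write $\omega=6\eta s$, where $0<s<1$. Then

$$\rho=\tfrac{16}3s(1-s)w,\qquad \varepsilon+2\theta=6\eta^2s(2-s).$$

Since $q\xi_\omega+p\zeta_\omega=1+\mu\omega/3$, the bounds (12) give

$$z_t\le\frac{16}3\cdot\frac{s(1-s)(1+s/5)}{1-0.211\,s(2-s)}\,w\le1.85\,w .$$

Here the second fraction is at most $0.28/0.81$ for $s\le2/3$, and at most $(4/15)/0.789$ for $s\ge2/3$. Using $1\le\sinh z/z\le e^{z^2/6}$, we deduce

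$$\log\Big(\frac{y_t}{1-e^{-y_t}}\cdot\frac{e^{x_t}-1}{x_t}\Big)\le z_t+\frac{z_t^2}6\le1.85w+0.6w^2\le2w+\frac23w^3\le\log\frac{1+w}{1-w}.$$

On the other hand, $(\log x_t)'/(\log y_t)'\ge(1+w)/(1-w)$. By (14), $G(x_t,y_t)$ is nonincreasing in $t$. This proves Step 2, and Lemma 1.1 applies. □

*Proof of Theorem 2.1.* The three lemmas cover all $b$. For the last assertion take continuous observations, $m=r$ and $b=1/2$, so that $t^2=1/n$. By the reflection principle the probability in (6) is $n/(n+2)$. Its logarithm is $-2/(n+1)+O(n^{-3})$, which exceeds $-2/(n+c)$ for large $n$ if $c<1$. □

**Corollary 2.1** (Greene–Wellner conjecture). *For independent samples of any sizes $m,r\ge1$ from one distribution on the line, with $n=m+r$ and $t>0$,*

$$P\Big(\sqrt{mr/n}\,\sup_x\big(F^{(1)}-F^{(0)}\big)(x)\ge t\Big)\le e^{-2t^2n/(n+1)}\le e^{-2t^2(n-1)/n}.$$

*For the two-sided statistic the bounds are doubled.*

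This is immediate from (2) and (6).

**Corollary 2.2** (sampling without replacement). *Let a population $c_1,\dots,c_n\in[0,1]$ have distribution function $F$ and mean $\bar c$. Let $\hat F$ and $\bar Y$ be the empirical distribution function and the mean of $m<n$ draws without replacement. For $t>0$, each of the events*

$$\sqrt m\,\sup_x(\hat F-F)(x)\ge t,\qquad \sqrt m\,\sup_x(F-\hat F)(x)\ge t,\qquad \sqrt m\,(\bar Y-\bar c)\ge t$$

*has probability at most*

$$\exp\Big\{-\frac{2t^2}{(1-m/n)(1+1/n)}\Big\}\le\exp\Big\{-\frac{2t^2}{1-(m-1)/(n-1)}\Big\}.$$

*Proof.* Order the population and mark the sampled elements. This gives a uniformly distributed lattice path, and every value of $m(\hat F-F)$ is a value of $S$ on it. Apply (7) with $b=t\sqrt m$, and use symmetry. For the mean, note that $\bar Y-\bar c=\int_0^1(F-\hat F)\,dx$. □

**Remark 2.1.** The first two bounds prove conjectures (1.3) and (1.4) of [8], with the constants 1 and 2 proposed there. The third answers Serfling's question of whether his fraction $(m-1)/n$ can be replaced by $(m-1)/(n-1)$. For comparison, Barber's inequality for general weighted sums [12] gives the third bound with $1+O(n^{-1}\log n)$ in place of $1+1/n$.

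## 3. Sequential exponential inequality

For $v_0\ge0$ let $K(v_0)$ be the least constant such that, under $\mathcal H$,

$$P_\delta\Big(\sup_{s,x}\Delta_n(s;x)\ge t\Big)\le K(v_0)\exp\Big\{-2t^2\,\frac n{n+1}\Big\} \tag{15}$$

for all $n$, all $t>0$, all distributions on the line and all sequences of indicators with $v_n\ge v_0$. The function $K$ is nonincreasing.

**Theorem 3.1.** *We have $2\le K(v_0)\le e$ for every $v_0\ge0$, and $K(v_0)\to2$ as $v_0\to\infty$.*

The increments of $T_k$ in $k$ are dependent, because the centring $p_k$ changes. We deal with this by conditioning on ranks. Let $\mathcal R_k$ be generated by the relative ranks of $X_1,\dots,X_k$. Then $M_k$ is $\mathcal R_k$-measurable. The order statistics $X_{1:k}<\dots<X_{k:k}$ and the later observations are independent of $\mathcal R_k$.

If $M_k>0$, the maximum is attained on an interval $[X_{j:k},X_{j+1:k})$, where $1\le j<k$ can be chosen $\mathcal R_k$-measurable. Put

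$$\vartheta=\Big(1-\frac jk\Big)X_{j:k}+\frac jk\,X_{j+1:k}.$$

For fixed $j$ we have $E\vartheta=j/k$. It follows from (1) that $M_n\ge T_n(\vartheta)=M_k+W$, where

$$W=k(p_n-p_k)\Big(\vartheta-\frac jk\Big)+\sum_{l=k+1}^n(\delta_l-p_n)\big(I(X_l\le\vartheta)-\vartheta\big). \tag{16}$$

Given $\mathcal R_k$, the variable $W$ has mean zero. Hence $E_\delta(M_n\mid\mathcal R_k)\ge M_k$, so $(M_k)$ is a submartingale. The next lemma replaces the symmetry assumption in Lévy's maximal inequality.

**Lemma 3.1.** *Let $\ell(c)$ be the infimum of $P_\delta(W\ge-c)$ over all fixed $1\le j<k\le n$ and all indicators. Then $\liminf_{c\to\infty}\ell(c)\ge1/2$.*

*Proof.* We use the mean central limit theorem [13]. For independent centred $Y_l$ with total variance $\sigma^2>0$, it bounds the Wasserstein distance between $\sum Y_l$ and $N(0,\sigma^2)$ by $\sigma^{-2}\sum E|Y_l|^3$. Given $\vartheta$, the summands in (16) are independent, centred and bounded by 1, so this distance is at most 1. Testing with a Lipschitz function gives

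$$P_\delta(W\ge-c)\ge P(W'\ge-c/2)-2/c,$$

$$W'=k(p_n-p_k)(\vartheta-j/k)+\Sigma\sqrt{\vartheta(1-\vartheta)}\,Y .$$

Here $\Sigma^2=\sum_{l>k}(\delta_l-p_n)^2$, and $Y$ is an independent standard normal variable.

Take any sequence of parameters with $c\to\infty$. Passing to a subsequence, we may assume that $j(k-j)/k$ is bounded or tends to infinity.

In the first case $k(\vartheta-j/k)$ is bounded in probability. The second term of $W'$ is symmetric, so $\liminf P(W'\ge-c/2)\ge1/2$.

In the second case $Y'=\sqrt k\,(\vartheta-j/k)/\sqrt{\vartheta(1-\vartheta)}$ is asymptotically standard normal, by the central limit theorem for uniform order statistics. The sign of $W'$ is that of $\sqrt k\,(p_n-p_k)Y'+\Sigma Y$. If both coefficients vanish, then $W'=0$. Otherwise we normalize the coefficient vector and pass to a convergent subsequence, along which $P(W'\ge0)\to1/2$. □

**Lemma 3.2.** *If $1/m\le d\le1$, then*

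$$P_\delta(M_n\ge vd)\le(m+1)\exp\big\{4-2vd^2-m(d-1/m)^4/576\big\}.$$

*Proof.* By (2), $M_n/v\le D_1+D_0$, where $D_1=\sup_{0\le x\le1}(F^{(1)}(x)-x)$ and $D_0=\sup_{0\le x\le1}(x-F^{(0)}(x))$ are independent. By [5, Corollary 2], for $a\ge0$,

$$P(D_1\ge a)\le e^{-2ma^2-4ma^4/9},\qquad P(D_0\ge a)\le e^{-2ra^2}.$$

Put $d'=d-1/m$ and split according to the $m+1$ values of $a=[mD_1]/m$. Each value contributes at most

$$\exp\{-2ma^2-2r(d'-a)_+^2-4ma^4/9\}.$$

For $a\le d'$ we have $ma^2+r(d'-a)^2=vd'^2+n(a-qd')^2$. For $a>d'$ we have $ma^2\ge vd'^2$. Since either $a\ge d'/4$ or $qd'-a\ge d'/4$, each contribution is at most $\exp\{-2vd'^2-md'^4/576\}$. Finally, $2vd'^2\ge2vd^2-4$. □

*Proof of Theorem 3.1.* Let $M^*=\max_{k\le n}M_k$ and $b=t\sqrt v$. As $M_k\le v_k\le v$, we may assume $d=b/v\le1$. Put $\lambda=4b/C$. By (7),

$$P_\delta(M_n\ge u)\le e^{-2b^2/C}e^{\lambda(b-u)}\quad\text{for all real }u. \tag{17}$$

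*The bound $e$.* We use a device going back to Kemperman (see [14, Chapter 25]). Doob's inequality for the submartingale $(M_k-b+1/\lambda)_+$, together with (17), gives

$$P_\delta(M^*\ge b)\le\lambda\,E_\delta(M_n-b+1/\lambda)_+\le e\cdot e^{-2b^2/C}. \tag{18}$$

*The upper limit.* Decompose according to the first $k$ with $M_k\ge b$, and condition on $\mathcal R_k$. By (16), for every $c>0$,

$$\ell(c)\,P_\delta(M^*\ge b)\le P_\delta(M_n\ge b-c).$$

Fix $c$ and let $v\to\infty$. If $d\le v^{-1/5}$, then by (17) the right side is at most $e^{4cd}e^{-2b^2/C}=(1+o(1))e^{-2b^2/C}$. If $d>v^{-1/5}$, then by Lemma 3.2 and $v\le m\le2v$ it is at most

$$(2v+1)\exp\Big\{4+4c-\frac v{576}\Big(v^{-1/5}-\frac{c+1}v\Big)^4\Big\}\,e^{-2b^2/C}=o(1)\,e^{-2b^2/C}.$$

Both estimates are uniform in the remaining parameters. Hence $\lim K(v_0)\le1/\ell(c)$, and Lemma 3.1 gives $\lim K(v_0)\le2$.

*The lower bound.* Take $r$ zero indicators followed by $m>v_0$ ones. Let $F$ be the distribution function of the observations, and let $F_k$ be the empirical distribution function of the first $k$ observations with indicator 1. Then

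$$T_{r+k}=\frac{rk}{r+k}\,\big(F_k-F^{(0)}\big).$$

Letting $r\to\infty$ in (15) and using the Glivenko–Cantelli theorem, we obtain

$$P\Big(\max_{k\le m}\sup_x\,k(F_k-F)(x)>t\sqrt m\Big)\le K(v_0)\,e^{-2t^2},\qquad m>v_0. \tag{19}$$

Take $F$ uniform and let $m\to\infty$. The sequential Donsker theorem [15, Section 2.12] gives $P(\sup\mathbb K>t)\le K(v_0)e^{-2t^2}$ for the Kiefer–Müller field $\mathbb K$. It remains to prove

$$\liminf_{t\to\infty}e^{2t^2}P(\sup\mathbb K>t)\ge2. \tag{20}$$

Asymptotics of this type are classical (compare [16]); we give a direct argument.

Let $M$ be the maximum of the Brownian bridge $\mathbb K(1,\cdot)$, attained at $x^*$. The field $\mathbb K(s,x)-s\mathbb K(1,x)$ is independent of this bridge. Given the bridge, $\mathbb K(\cdot,x^*)$ is therefore a Brownian bridge from 0 to $M$ with variance parameter $x^*(1-x^*)$. If $M\le t$, it exceeds $t$ with probability

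$$\exp\Big\{-\frac{2t(t-M)}{x^*(1-x^*)}\Big\}.$$

We have $P(M>y)=e^{-2y^2}$. For $0<\varepsilon<1/2$, Borell's inequality gives $P(M\ge t-1,\ |x^*-\frac12|>\varepsilon)=o(e^{-2t^2})$. Substituting $M=t-a/t$ and applying Fatou's lemma, we see that the lower limit in (20) is at least

$$1+\int_0^\infty4\exp\Big\{4a-\frac{8a}{1-4\varepsilon^2}\Big\}\,da .$$

This tends to 2 as $\varepsilon\to0$. □

**Remark 3.1.** Inequalities (19) and (20) show that the best constant for the ordinary one-sample sequential empirical process also tends to 2. By (20) and [2, Theorem 3.2], averaging (15) over the indicators does not allow a constant below 2 either. We have not determined whether $K(v_0)=2$ for finite $v_0$.

**Corollary 3.1.** *For every $n$ and $0<\varepsilon<1$, the test that rejects $\mathcal H$ when*

$$\sup_{s,x}|\Delta_n(s;x)|\ge\Big(\frac{n+1}{2n}\log\frac{2e}\varepsilon\Big)^{1/2}$$

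*has level at most $\varepsilon$, for every distribution on the line and every probability of the event.*

*Proof.* Apply (15) with $K(0)\le e$ to $\Delta_n$ and to $-\Delta_n$, and average over the indicators. □
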